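# Short Proofs of Convergence to Maximum Entropy on Compact Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be a distribution on a compact group whose support lies in no coset of a proper closed subgroup. Harremoës showed that if the information divergence from $P$ to the Haar probability measure is finite, then the divergence of the convolution powers of $P$ tends to zero exponentially fast. This theorem is proved here from a lemma on open semigroups and Jensen's inequality, without Fourier analysis and without any limit theorem for Markov chains or convolutions. A separate short argument proves his theorem on convergence without a rate, in which $P$ may be singular but the initial distribution has finite divergence.

## 1. Introduction

Multiplying a random element of a compact group by an independent random element cannot decrease its entropy. Here the entropy of a distribution $P$ is $-D(P)$, where $D(P)=D(P\Vert U)$ is the information divergence from $P$ to the Haar probability measure $U$. The maximum is attained at $U$, and one may ask whether repeated multiplication drives the entropy to this maximum.

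**Example 1.** Let $P$ be concentrated on the odd permutations of a deck of at least two cards. After $n$ shuffles the parity of the deck is known, so $D(P^{*n})\geq\log 2$ for all $n$.

To exclude such cases we assume that $P$ is *coset aperiodic*, meaning that no coset of a proper closed subgroup contains its support. Under this assumption Harremoës [1] obtained two results, numbered here as in the arXiv version.

* If $D(S)$ is finite, then $D(P^{*n}*S)\to0$ [1, Theorem 17].
* If $D(P)$ is finite, then $D(P^{*n})\to0$ exponentially fast [1, Theorem 24].

We call the second result the main theorem. The word "closed" is omitted in [1]. Including it can only weaken the assumption, so both readings are covered.

Weak convergence of convolution powers goes back to Kawada and Itô [2] and Stromberg [3], and Monakov [4] has given another proof for metrizable groups. Exponential convergence in total variation was studied by Kloss [5], Bhattacharya [6], and Anoussis and Gatzouras [7]. Rényi [8] used divergence to prove convergence of finite Markov chains, and Csiszár [9] brought information theoretic methods to groups. Johnson and Suhov [10] found an exponential rate in divergence for densities bounded away from zero. For connected, metrizable, compact abelian groups, Gavalakis, Kontoyiannis, Sriramu and Wagner [11] recently obtained a rate that depends only on $D(P)$.

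In [1] the first result rests on the Markov chain theory of Harremoës and Holst [12] and on the structure of idempotent measures. It is then used to show that some convolution power has a density bounded away from zero, which gives the rate. We obtain this lower bound directly, by looking only at the sets where the densities are positive. For the first result we replace the Markov chain theory by the observation that $D(R*S)$ is weakly continuous in $R$ when $D(S)$ is finite.

Section 2 fixes the notation. Section 3 proves the first result, and Section 4 proves the main theorem. **Section 4 does not use Section 3.** Section 5 compares the proofs with earlier ones.

## 2. The Haar measure

Let $G$ be any compact Hausdorff group, with neutral element $e$. A *distribution* is a regular Borel probability measure. Products of distributions are taken as regular Borel measures too, so metrizability is not needed. If $X$ and $Y$ are independent with distributions $R$ and $S$, then $R*S$ is the distribution of $XY$, and $g*S$ is the distribution of $gY$.

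We use the following textbook facts [13, Chapter 2]. The Haar distribution $U$ is invariant under left translation, right translation and inversion, and it is positive on non-empty open sets. In particular $U*S=U$ for every distribution $S$. Convolution of Borel functions with values in $[0,\infty]$,
$$
(f_1*f_2)(z)=\int_G f_1(x)\,f_2(x^{-1}z)\,dU(x),
$$
is associative and corresponds to convolution of distributions. The convolution of two bounded functions is continuous.

Information divergence is given by $D(P\Vert Q)=\int\log\frac{dP}{dQ}\,dP$ if $P\ll Q$, and it is infinite otherwise. Logarithms are natural. Since $u\log u$ is convex, so is $D(\cdot)=D(\cdot\Vert U)$. If $S$ has density $s$ with respect to $U$, then $R*S$ has density
$$
t(z)=\int_G s(x^{-1}z)\,dR(x). \tag{1}
$$
Applying Jensen's inequality for $u\log u$ to (1) and integrating over $z$ gives
$$
D(R*S)\leq D(S). \tag{2}
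$$

## 3. Convergence of convolutions

In this section $P$ need not have a density.

**Example 2.** On $SO(2)=\mathbb R/2\pi\mathbb Z$ let $P$ give probability $1/2$ to each of the angles $0$ and $1$. Then $P$ is coset aperiodic, but $D(P^{*n})=\infty$ for every $n$. This is why an initial distribution $S$ with finite divergence is introduced.

Distributions on a compact Hausdorff space are given the weak topology, defined by integration of continuous functions. We need two standard facts.

* The set of distributions is compact. Forming products and forming images under a continuous map are continuous operations, and hence so is convolution.
* The divergence $D(P\Vert Q)$ is non-negative, vanishes only for $P=Q$, and is lower semicontinuous in the pair $(P,Q)$. Semicontinuity holds because $D(P\Vert Q)$ is the supremum of $\int f\,dP-\log\int\exp f\,dQ$ over continuous $f$. This is the Donsker–Varadhan formula [14, Section 1.4]. For regular measures, Lusin's theorem reduces bounded Borel test functions to continuous ones.

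Let $X$ and $Y$ be independent with distributions $R$ and $S$, and let $J$ be the distribution of $(X,XY)$. The mutual information between $X$ and $XY$ is
$$
I(R,S)=D\big(J\,\Vert\,R\otimes(R*S)\big).
$$
The identity in the next lemma is a case of Topsøe's identity [15] and is also used in [1]. Deducing continuity of two semicontinuous terms from continuity of their sum is a device known in quantum information theory; see Holevo and Shirokov [16, Section 6].

**Lemma 3.** *Assume that $D(S)$ is finite. Then every distribution $R$ satisfies*
$$
D(S)=D(R*S)+I(R,S), \tag{3}
$$
*and the function $R\mapsto D(R*S)$ is continuous.*

*Proof.* Let $s$ and $t$ be as in (1). With respect to $R\otimes U$, the distributions $J$ and $R\otimes(R*S)$ have densities $s(x^{-1}z)$ and $t(z)$. The variables $s(Y)$ and $t(XY)$ are almost surely positive and finite, and (3) is the expectation of
$$
\log s(Y)=\log t(XY)+\log\frac{s(Y)}{t(XY)}.
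$$
Each term has an integrable negative part, because $u\log u$ is bounded below.

Both terms on the right of (3) are finite and lower semicontinuous in $R$. Their sum is constant, so both are also upper semicontinuous. ∎

We can now examine a cluster point, as Rényi [8] did for finite chains.

**Theorem 4.** *If $P$ is coset aperiodic and $D(S)$ is finite, then $D(P^{*n}*S)\to0$.*

*Proof.* By (2) the sequence $D(P^{*n}*S)$ decreases to a finite limit $L$. Let $R$ be a cluster point of the sequence $P^{*n}$, and put $Q=R*S$. Since $P*R$ is also a cluster point, the continuity in Lemma 3 gives
$$
D(Q)=L=D(P*Q).
$$
Hence $I(P,Q)=0$ by (3). In other words, if $X$ and $Y$ are independent with distributions $P$ and $Q$, then $XY$ is independent of $X$.

For every continuous $f$, the continuous function
$$
g\mapsto\int_G f\,d(g*Q)=E[f(XY)\mid X=g]
$$
is therefore constant $P$-almost everywhere, and so it is constant on the support of $P$. Thus $g*Q$ is the same distribution for all $g$ in the support. This says that the support lies in one coset of the closed subgroup $\{g:g*Q=Q\}$, which must then be $G$. Averaging over $g$ gives $Q=U*Q=U$, and so $L=0$. ∎

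## 4. Rate of convergence

We now follow the set on which the density of $P^{*n}$ is positive.

**Example 5.** Let $P$ be uniform on a short arc from $\alpha$ to $\alpha+\ell$ in $SO(2)$. The density of $P^{*n}$ is positive on the open arc from $n\alpha$ to $n\alpha+n\ell$. These arcs move around the circle and need not be nested. But if the $m$-th arc contains $0$, then the arcs numbered $m,2m,3m,\dots$ are nested, and one of them is the whole circle.

The same happens on every compact group. The tool is a classical lemma (see Wright [17]), which we prove using the Haar measure.

**Lemma 6.** *A non-empty open set $F\subseteq G$ with $FF\subseteq F$ is a closed subgroup.*

*Proof.* Let $x\in F$. The subset $x^3F$ of $F$ has the same Haar measure as $F$, so it meets every non-empty open subset of $F$. One such subset is $F\cap x^2F^{-1}$, which contains $x$. Hence $x^3u=x^2v^{-1}$ for some $u,v\in F$, and $x^{-1}=uv\in F$. Thus $F$ is a subgroup. It is closed because its other cosets are open. ∎

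The next proof is modelled on the usual argument that an irreducible aperiodic stochastic matrix has a positive power.

**Proposition 7.** *If $P$ is coset aperiodic and $P\ll U$, then $P^{*N}\geq cU$ for some integer $N\geq1$ and some $0<c<1$.*

*Proof.* Let $p$ be a Borel density of $P$. For $n\geq2$ the density $p^{*n}$ is lower semicontinuous, because it is the increasing limit, as $k\to\infty$, of the continuous functions $\min(p,k)*\min(p^{*(n-1)},k)$. So the sets
$$
V_n=\{z\in G: p^{*n}(z)>0\},\qquad n\geq2,
$$
are open, and $P^{*n}(V_n)=1$. If $z\in V_mV_n$, then $p^{*m}(x)\,p^{*n}(x^{-1}z)$ is positive for $x$ in the non-empty open set $V_m\cap zV_n^{-1}$. Integrating over $x$ shows that
$$
V_mV_n\subseteq V_{m+n}. \tag{4}
$$

By (4) and Lemma 6 the union of all the $V_n$ is a group, so $e\in V_m$ for some $m$. Then (4) gives
$$
V_m\subseteq V_{2m}\subseteq V_{3m}\subseteq\cdots,
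$$
and by Lemma 6 the union $F$ of this chain is a closed subgroup. Since
$$
1=P^{*m}(F)=\int_G P(g^{-1}F)\,dP^{*(m-1)}(g),
$$
some coset of $F$ contains the support of $P$. Hence $F=G$.

By compactness one member $V_N$ of the chain equals $G$. The function $p^{*N}$ is then positive and lower semicontinuous on a compact space, so it has a positive lower bound. ∎

Proposition 7 is Doeblin's condition for the random walk. The final step is the convexity argument of [1, Lemma 22], which we repeat in full.

**Theorem 8 (main theorem).** *Let $P$ be a coset aperiodic distribution on a compact group, and assume that $D(P)$ is finite. Then there are $N\geq1$ and $0<c<1$ such that*
$$
D(P^{*n})\leq(1-c)^{\lfloor (n-1)/N\rfloor}\,D(P)\qquad\text{for all }n\geq1 .
$$

*Proof.* Finite divergence implies $P\ll U$. By Proposition 7 we can write $P^{*N}=cU+(1-c)T$ for some distribution $T$. For $n\geq1$, convexity and (2) give
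$$
D(P^{*(N+n)})=D\big(cU+(1-c)\,T*P^{*n}\big)\leq(1-c)\,D(T*P^{*n})\leq(1-c)\,D(P^{*n}).
$$
For $1\leq n\leq N$ we have $D(P^{*n})\leq D(P)$ by (2), and the bound follows by induction. ∎

The two consequences drawn in [1, Corollaries 25 and 26] follow at once.

**Corollary 9.** *Under the assumptions of Theorem 8, $P^{*n}\to U$ exponentially fast in total variation, and $dP^{*n}/dU\to1$ almost everywhere with respect to $U$.*

*Proof.* Pinsker's inequality [18] states that $\Vert Q-U\Vert^2\leq2D(Q)$. Hence $\Vert P^{*n}-U\Vert=\int|p^{*n}-1|\,dU$ decays exponentially. It follows that $\sum_n|p^{*n}-1|$ is integrable, so its terms tend to zero almost everywhere. ∎

## 5. Discussion

The proof of the main theorem in [1] uses a theorem on the limiting cyclic behaviour of Markov chains, an ergodic theorem, Topsøe's identity, the description of idempotent measures, a characterization of the Haar measure, and an estimate for distributions with divergence below one bit. Here Lemma 6 and Proposition 7 replace all of these, and only the final use of convexity remains. Theorem 4 keeps Topsøe's identity but needs none of the other results in this list.

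The statement of Proposition 7 is not new in substance. It can be derived from weak convergence [2,3] or from convergence in total variation [5–7]. That route to the main theorem is short only if the limit theorem is quoted, and proving the limit theorem takes further tools, such as representation theory or the estimates in the Hausdorff and Wasserstein metrics in [4]. Section 4 shows that no convergence of any kind has to be established first.

As in [1], the constants are not explicit. On a general group they cannot be chosen from an upper bound on $D(P)$ alone. On the group with two elements every distribution has $D(P)\leq\log2$, yet convergence is arbitrarily slow when $P$ is close to a point mass. For connected, metrizable, compact abelian groups, the longer harmonic analytic argument of [11] gives explicit constants that the present proof does not.
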